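\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\def\col{{:}}
\def\bk{\boldsymbol{k}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\HH{\mathcal{H}}
\def\KK{\mathcal{K}}
\def\OO{\mathcal{O}}
\def\ka{\kappa}

\begin{document}

\title{\bf Local Maxima in Ternary Segmentation: A Short Proof by Counting Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quick Adaptive Ternary Segmentation (QATS), due to M\"osching, Li and Munk, decodes a hidden Markov model by searching for local maxima of two likelihood scores. It is justified by a theorem for noiseless data with two states: away from the boundary, local maxima occur only at true change points, and every true change point shows up in some local maximum.

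We prove this theorem in three short paragraphs, without the piecewise computation of the scores on which the original proof rests. Moving a change point by one step flips a single entry of a path, so a locally optimal path is correct on both sides of the change point. Conversely, every segment of the less frequent state gives a local maximum. The argument also tells exactly which segments give local maxima. For completeness, we include a self-contained proof of the complexity bound for QATS.
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

In a hidden Markov model (HMM), a Markov chain with states $1,\ldots,m$ is seen only through observations $\y=(y_1,\ldots,y_n)$ that are conditionally independent given the chain. With initial probabilities $\pi_i$, transition probabilities $p^{(t)}_{ij}$ and emission densities $f_i^{(t)}$, a path $\x=(x_1,\ldots,x_n)$ has likelihood
\begin{equation}
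\label{Eq:Lik}
 \Lambda(\x) \ := \ \pi_{x_1}f^{(1)}_{x_1}(y_1)\prod_{t=2}^n p^{(t-1)}_{x_{t-1}x_t}f^{(t)}_{x_t}(y_t).
\end{equation}
The algorithm of \citet{Viterbi} maximizes \eqref{Eq:Lik} in time linear in $n$. \emph{Quick Adaptive Ternary Segmentation} (QATS), introduced by \citet{MLM}, instead splits the time axis recursively, and on preprocessed data it needs only logarithmic time per split. It places the splits by searching for local maxima of two scores $\HH^2$ and $\HH^3$, so one needs to know what these local maxima are.

Throughout, $\ell\col r$ stands for $\{\ell,\ldots,r\}$. A \emph{change point} of $\x$ is an index $k$ with $x_{k-1}\ne x_k$. The change points cut the index set into the \emph{segments} of $\x$.

\subsection{The original proof}

The main theoretical result of \citet{MLM} is their Theorem~3.2 (Theorem~3.3 in the first arXiv version), which relates local maxima to true change points in a noiseless model. We know of no proof other than theirs. It starts from an auxiliary result, their Lemma~D.1, which divides the domains of $\HH^2$ and $\HH^3$ into cells along the true change points. On each cell, a computation with alternating sums expresses the score through the absolute value of an affine function. The possible local maxima of $\HH^3$ are then listed for three types of cells. For the converse, an identity between the two segments adjacent to a change point shows that at least one of them gives a local maximum.

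\subsection{Other results on optimal split points}

That good split points lie at true changes is a familiar principle. For the noiseless CUSUM statistic it goes back to \citet{Venkatraman}, and \citet{Kovacs} base their optimistic search on the piecewise quasiconvexity of such gain functions. For decision trees, \citet{FI} showed that entropy is minimized by cuts at class boundaries, and \citet{ER} treated multiway splits and other criteria, including the number of training errors. The last result is the closest to Part~(i) of the theorem, though it concerns global optima. None of these results is used in our proofs.

\subsection{Our contribution}

We prove both parts of the theorem under the original assumptions, with no auxiliary lemma and no division into cells. Two observations suffice.

\noindent 1) \emph{One step flips one entry.} If a path is wrong next to one of its change points, moving that change point repairs the error. Away from the boundary, a locally optimal path therefore jumps only where the data jump, and in the same direction. This gives the location of the local maxima and the parity condition in the theorem at once, for both scores.

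\noindent 2) \emph{Every change point borders the less frequent state.} The path that reproduces one segment of this state, and takes the other state elsewhere, has at most $n/2-1$ errors. Any step adds an error, and exchanging the two states cannot make up for it.

The first observation is an exchange argument of a standard kind, and we claim only its use here. The second makes explicit, for all change points simultaneously, the choice between two adjacent segments in the original proof. Our starting point, that the scores count agreements with the data, is also that of \citet{MLM}.

Section~\ref{Sec:Procedure} recalls QATS and its complexity bound, which is the other theorem of \citet{MLM}. That bound already has a short proof, whose outline we keep. Section~\ref{Sec:Analysis} states the main theorem and two by-products. The proof of the main theorem is in Appendix~\ref{App:Main}; from Section~\ref{Sec:Procedure} it needs only the definitions in Section~\ref{Sec:Scores}.

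\section{Description of the procedure}
\label{Sec:Procedure}

\subsection{Scores and local maxima}
\label{Sec:Scores}

The change points of paths with two and three segments range over
\[
 \KK^2 := 2\col n
 \qquad\text{and}\qquad
 \KK^3 := \{(k_1,k_2): 2\le k_1<k_2\le n\}.
\]
For $c\in 2\col 3$ and $\bk\in\KK^c$, let $\HH^c(\bk)$ be the maximum of $\log\Lambda(\x)$ over the paths whose change points are exactly the components of $\bk$. Let $\HH^1$ be the maximum over constant paths. Two elements of $\KK^c$ are \emph{neighbors} if their $\ell^1$-distance is $1$, and $\bk$ is a \emph{local maximum} of $\HH^c$ if no neighbor has a larger score. The pairs $(k,k+1)$ form the \emph{diagonal} of $\KK^3$.

On a window $\ell\col r$, the same definitions are applied to $(y_\ell,\ldots,y_r)$. If $\ell>1$, then $\pi_i$ is replaced by $p^{(\ell-1)}_{x_0i}$, where $x_0$ is the state estimated just before the window.

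\subsection{Ternary segmentation and optimistic search}

QATS keeps a linked list of $s$ windows partitioning $1\col n$ and a pointer $u$, starting from $s=u=1$. In each iteration it computes $\HH^1$ on the $u$-th window and searches $\HH^2$ and $\HH^3$ there. If the constant path scores best, $u$ increases by one. Otherwise the window is cut at the change points found, and $s$ increases by one or two. The procedure ends when $u=s+1$.

The search of $\HH^2$ is one call of \emph{optimistic search} (OS; \citealp{Kovacs}). The search of $\HH^3$ uses $n_{\rm seeds}$ starting points and at most $v_o$ rounds for each. A round calls OS along a row or a column, and possibly once more along the diagonal.

OS takes a function $H$, integers $L\le M\le R$, a ratio $\nu\in(0,1)$ and an integer $d_o>1$. While $R-L\ge d_o$, it updates $(L,M,R)$ as follows.
\begin{itemize}
\item If $R-M>M-L$, put $W:=\lceil R-\nu(R-M)\rceil$. The new triple is $(M,W,R)$ if $H(W)>H(M)$, and $(L,M,W)$ if not.
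\item Otherwise put $W:=\lceil L+\nu(M-L)\rceil$. The new triple is $(L,W,M)$ if $H(W)>H(M)$, and $(W,M,R)$ if not.
\end{itemize}
It then maximizes $H$ over the at most $d_o$ remaining points.

The four tuning parameters are constants. We take $\nu(\lfloor d_o/2\rfloor+1)\ge1$, as holds for the values $\nu=1/2$, $d_o=3$ used by \citet{MLM}. This is needed for OS to terminate on all inputs: otherwise rounding can give $W=R$, and for constant $H$ the loop then never ends.

\subsection{Computational complexity}

\begin{Lemma}
\label{Lem:OS}
If $R-L\le n$, then OS evaluates $H$ at $\OO(\log n)$ points.
\end{Lemma}

\begin{proof}
Let $A\ge B$ be the two lengths $M-L$ and $R-M$, and put $\Phi:=A^2+B^2$. If $W=M$, the new lengths are $0$ and $B$, so $\Phi$ is at least halved. Otherwise $W$ cuts $A$ into positive integers $A_1,A_2$, namely $\nu A$ and $(1-\nu)A$ with one rounded up and the other down. The new lengths are two of $A_1,A_2,B$. As $\lfloor z\rfloor\ge z/2$ for $z\ge1$, the value of $\Phi$ drops by at least
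\[
 2A_1A_2 \ \ge \ \nu(1-\nu)A^2 \ \ge \ \nu(1-\nu)\Phi/2 .
\]
Thus $\Phi$ decays geometrically, and $1\le\Phi\le n^2$ while the loop runs.
\end{proof}

As in \citet{MLM}, the data are stored as cumulative sums in $t$ of $\log f_i^{(t)}(y_t)$ and $\log p_{ii}^{(t)}$, with vanishing factors left out and counted separately. The log-likelihood of a given path with at most three segments then costs $\OO(1)$ operations on any window.

\begin{Theorem}[\citealp{MLM}]
\label{Thm:Complexity}
A run of QATS that returns $s$ windows takes $\OO(sm^3\log n)$ operations.
\end{Theorem}

\begin{proof}
The sum of the pointer and the list length grows in every iteration, from $2$ to $2s+1$. Each iteration calls OS a bounded number of times, each call evaluates $\OO(\log n)$ scores, and each score is a maximum over at most $m^3$ paths.
\end{proof}

\begin{Remark}
For fixed change points, the log-likelihood of the states $(i_1,i_2,i_3)$ has the form $U(i_1,i_2)+V(i_2,i_3)$. Maximizing over $i_1\ne i_2$ and $i_3\ne i_2$ separately for each $i_2$, as in a Viterbi step, improves the bound to $\OO(sm^2\log n)$.
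\end{Remark}

\section{Theoretical analysis}
\label{Sec:Analysis}

\subsection{Justification}
\label{Sec:Justification}

Let the true path $\x^o$ have $s^o$ segments and change points $\ka_1<\cdots<\ka_{s^o-1}$, and put $\ka_0:=1$ and $\ka_{s^o}:=n+1$. We work in the noiseless setting of \citet{MLM}.

\begin{Assumption}
\label{Aspt}
We have $n\ge3$, $m=2$ and $\y=\x^o$. There are constants $\varepsilon\in(0,1/2)$, $\beta_1\in\mathbb{R}$ and $\beta_2>0$ such that, for all $t$ and all $i,y\in1\col2$,
\[
 \pi_i=\tfrac12,\qquad
 p^{(t)}_{12}=p^{(t)}_{21}=\varepsilon,\qquad
 \log f_i^{(t)}(y)=\beta_1+\beta_2 1_{[y=i]} .
\]
\end{Assumption}

\begin{Theorem}[\citealp{MLM}]
\label{Thm:Main}
Let Assumption~\ref{Aspt} hold and let $s^o\ge2$. Below, $a$ and $b$ range over $1\col(s^o-1)$.

(i) Every local maximum of $\HH^2$ equals $2$, $n$ or some $\ka_a$. Every local maximum of $\HH^3$ off the diagonal has one of the forms $(2,n)$, $(2,\ka_a)$, $(\ka_a,n)$, or $(\ka_a,\ka_b)$ with $a<b$ and $a+b$ odd.

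(ii) For every $a$, at least one of $(\ka_{a-1},\ka_a)$ and $(\ka_a,\ka_{a+1})$ is a local maximum of $\HH^3$. Here $(\ka_0,\ka_1)$ and $(\ka_{s^o-1},\ka_{s^o})$, which lie outside $\KK^3$, count as local maxima exactly when $\ka_1$ and $\ka_{s^o-1}$, respectively, are local maxima of $\HH^2$.
\end{Theorem}

The last sentence of the theorem is a convention. Remark~\ref{Rem:Boundary} shows that it becomes a true equivalence if $\HH^3$ is extended to these two pairs.

\subsection{Which segments are detected}
\label{Sec:Segments}

Part~(ii) does not say which of the two pairs is a local maximum. Our proof shows that the pair delimiting a segment of the less frequent state always is, and it leads to an exact criterion.

\begin{Corollary}
\label{Cor:Exact}
In the setting of Theorem~\ref{Thm:Main}, let $a\in1\col s^o$. The pair $(\ka_{a-1},\ka_a)$ is a local maximum if, and only if, the state on the segment $\ka_{a-1}\col(\ka_a-1)$ occurs fewer than $n/2$ times in the rest of $\y$.
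\end{Corollary}

\subsection{Windows with a previous state}
\label{Sec:Windows}

Like the original, Theorem~\ref{Thm:Main} is stated for the window $1\col n$. A later window can be relabeled as $1\col n$, but its initial distribution then favors the previous state $x_0$. This matters for the first change point only.

\begin{Corollary}
\label{Cor:Window}
In Assumption~\ref{Aspt}, replace the initial distribution by $\pi_{x_0}=1-\varepsilon$ and $\pi_{3-x_0}=\varepsilon$, where $x_0\in1\col2$. Then Part~(i) of Theorem~\ref{Thm:Main} still holds. So does Part~(ii), except possibly when $a=1$ and $x_0\ne y_1$.
\end{Corollary}

The exception does occur, see Example~\ref{Ex:Window}.

\section{Discussion}

The proof of Part~(i) uses only that correcting one entry, at a fixed number of segments, raises the likelihood. For the symmetric two-state chain it therefore applies to any data in which each observation is strictly more likely under its true state than under the other, with both densities positive. Part~(ii) relies on there being just two paths with given change points, and we make no claim about it for $m>2$.

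\begin{thebibliography}{9}

\bibitem[Elomaa and Rousu(1999)]{ER}
Elomaa, T. and Rousu, J. (1999). General and efficient multisplitting of numerical attributes. \emph{Machine Learning} 36, 201--244.

\bibitem[Fayyad and Irani(1992)]{FI}
Fayyad, U.~M. and Irani, K.~B. (1992). On the handling of continuous-valued attributes in decision tree generation. \emph{Machine Learning} 8, 87--102.

\bibitem[Kov\'acs et~al.(2024)]{Kovacs}
Kov\'acs, S., Li, H., Haubner, L., Munk, A. and B\"uhlmann, P. (2024). Optimistic search: Change point estimation for large-scale data via adaptive logarithmic queries. \emph{Journal of Machine Learning Research} 25(297), 1--64.

\bibitem[M\"osching et~al.(2023)]{MLM}
M\"osching, A., Li, H. and Munk, A. (2023). Quick adaptive ternary segmentation: An efficient decoding procedure for hidden Markov models. arXiv:2305.18578. Numbering refers to the revised version.

\bibitem[Venkatraman(1992)]{Venkatraman}
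Venkatraman, E.~S. (1992). \emph{Consistency Results in Multiple Change-Point Problems}. PhD thesis, Stanford University.

\bibitem[Viterbi(1967)]{Viterbi}
Viterbi, A.~J. (1967). Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. \emph{IEEE Transactions on Information Theory} 13, 260--269.

\end{thebibliography}

\appendix

\section{Proof for Section~\ref{Sec:Justification}}
\label{App:Main}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Main}}]
Let $e(\x):=\#\{t:x_t\ne y_t\}$ be the number of \emph{errors} of $\x$. By \eqref{Eq:Lik}, a path with $c$ segments has log-likelihood $\alpha_c-\beta_2e(\x)$, where $\alpha_c:=\log\bigl(\varepsilon^{c-1}(1-\varepsilon)^{n-c}/2\bigr)+n(\beta_1+\beta_2)$. Exactly two paths have change points $\bk\in\KK^c$, and they differ in every entry. If $\x$ is either of them, then
\begin{equation}
\label{Eq:Errors}
 \HH^c(\bk) \ = \ \alpha_c-\beta_2\min\{e(\x),\,n-e(\x)\}.
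\end{equation}
Passing to a neighbor of $\bk$ moves one change point $k$ to $k-1$ or $k+1$. This flips the single entry $x_{k-1}$ or $x_k$, respectively.

\medskip
\textbf{Part~(i).} Let $\bk$ be a local maximum of $\HH^c$, off the diagonal if $c=3$, and let $\x$ attain $\HH^c(\bk)$. A component $k\notin\{2,n\}$ of $\bk$ can be moved in both directions within $\KK^c$. Neither move can remove an error, so
\[
 (x_{k-1},x_k) \ = \ (y_{k-1},y_k).
\]
Hence $k$ is some $\ka_a$, and $\x$ and $\y$ jump there in the same direction. If $c=3$ and neither component is $2$ or $n$, then $\bk=(\ka_a,\ka_b)$. The two jumps of $\x$ have opposite directions and the jumps of $\y$ alternate, so $a+b$ is odd. Since $k_1\ne n$ and $k_2\ne2$, the only other possibilities are $(2,n)$, $(2,\ka_a)$ and $(\ka_a,n)$.

\medskip
\textbf{Part~(ii).} By symmetry, let state $2$ occur at most $n/2$ times in $\y$. One of the two segments of $\y$ that meet at $\ka_a$ has state $2$; call it $I$. Let $\x$ be $2$ on $I$ and $1$ elsewhere. Its vector $\bk\in\KK^c$ of change points is one of the two pairs in the statement, with a component $\ka_0$ or $\ka_{s^o}$ deleted. The errors of $\x$ are the $2$'s of $\y$ outside $I$, so $e(\x)+1\le n/2$. None of them lies in or next to $I$, so passing to any neighbor of $\bk$ gives a path with $e(\x)+1$ errors. By \eqref{Eq:Errors}, every neighbor has score $\HH^c(\bk)-\beta_2<\HH^c(\bk)$.
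\end{proof}

\section{Proofs for Sections~\ref{Sec:Segments} and~\ref{Sec:Windows}}

\begin{proof}[\textbf{Proof of Corollary~\ref{Cor:Exact}}]
Let $\x$ agree with $\y$ on the given segment $I$ and take the other state elsewhere. Then $e:=e(\x)$ counts the occurrences of the state of $I$ outside $I$. As above, passing to a neighbor gives $e+1$ errors. By \eqref{Eq:Errors}, the score does not increase exactly when
\[
 \min\{e,\,n-e\} \ \le \ \min\{e+1,\,n-e-1\},
\]
that is, when $e<n/2$. A neighbor exists except for the pair $(2,3)$ with $n=3$, and there $e=0$, so both sides of the equivalence hold.
\end{proof}

\begin{Remark}
\label{Rem:Boundary}
Extend $\HH^3$ to $1\le k_1<k_2\le n+1$ by \eqref{Eq:Errors}, allowing the outer segments to be empty. Each step from $(\ka_0,\ka_1)$ or $(\ka_{s^o-1},\ka_{s^o})$ still flips one entry in or next to the corresponding segment $I$. So such a pair is a local maximum of the extension exactly when $e<n/2$, which is the criterion just obtained for $\HH^2$.
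\end{Remark}

\begin{proof}[\textbf{Proof of Corollary~\ref{Cor:Window}}]
Put $\delta:=\beta_2^{-1}\log((1-\varepsilon)/\varepsilon)>0$. Regard $x_0$ as an extra observation of weight $\delta$ that is compared with $x_1$; that is, add $\delta 1_{[x_1\ne x_0]}$ to $e(\x)$. Then \eqref{Eq:Errors} holds with $n+\delta$ in place of $n$ and another constant $\alpha_c$. Steps within $\KK^c$ never flip $x_1$, so the proof of Part~(i) is unchanged.

For Part~(ii), name the states so that the $2$'s among $x_0,y_1,\ldots,y_n$ have total weight at most $(n+\delta)/2$, and define $I$ and $\x$ as before. If $x_1=2$ and $x_0=1$, then $I$ is the first segment, so $a=1$ and $x_0\ne y_1$, which is the excluded case. Otherwise every error of $\x$ comes from a $2$ outside $I$. Thus $e(\x)+1\le(n+\delta)/2$, and the proof ends as before.
\end{proof}

\begin{Example}
\label{Ex:Window}
Let $\y=(2,2,1,1)$, $x_0=1$ and $\delta>3$. The two paths with change point $\ka_1=3$ have weighted errors $\delta$ and $4$, while $(1,2,2,2)$ has weighted error $3$. Hence $\HH^2(2)>\HH^2(3)$, and the conclusion of Part~(ii) fails for $a=1$.
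\end{Example}

\end{document}
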